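\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\sK}{\mathsf K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bQ}{\mathbf Q}

\begin{document}
\title{Mean-square synchronization of chaotic oscillators:\\ how little control effort is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much control a slave oscillator needs to follow a chaotic master in time-averaged mean square, when the model is known, both states are measured and perturbations are small. The answer depends on which oscillator is perturbed. For the classical Lorenz system with two inputs we prove the following. If only the master is disturbed, by an unknown signal of sufficiently small amplitude $\eps$, a dwell-time supervisor meets any given tolerance $D\le1$ with a control of amplitude at most $\eps^{1+cD}$, $c>0$, for almost every initial state near the attractor. The control is thus of smaller order than the disturbance. If instead the master is undisturbed and distributed by the physical measure, and white noise of intensity $\eps^2$ enters the inputs of the slave, the least mean power that makes the error vanish with $\eps$ is $(2h+o(1))\eps^2$, where $h$ is the Kolmogorov--Sinai entropy. Hysteresis supervisors approach this value. In the second setting we also determine the whole small-noise trade-off between error and power, among controls that keep the slave near the attractor. The theorems are stated for a class of Lur'e-type systems, under hypotheses that we verify for the Lorenz equations.
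\end{abstract}

\section{Introduction}

One reason to supervise several controllers is to save effort: an expensive controller is called only when a cheap one will not do. Master--slave synchronization \cite{PC} is a natural place to look for such savings, since a chaotic slave visits the whole attractor by itself and amplifies the smallest input.

Efimov, Panteley and Lor\'ia \cite{EPL} exploit this with a hysteresis supervisor that turns off the two inputs of a Lorenz slave when the error is very small or very large. They compare controllers by the mean square error $J_e$ and the mean control power $J_u$, and their simulations show substantial savings. This leaves open how far the savings can go. What is the least effort with which \emph{any} causal controller achieves a given error?

Two lines of work bear on this question. The first is the control of chaos by small perturbations \cite{OGY}, applied to synchronization in \cite{LG}; see \cite{UR} for a recent numerical study of the Lorenz system. Small inputs can prescribe the symbolic itinerary of an oscillator \cite{HGO}, and in symbolic synchronization precision can be traded against delay \cite{PCUM}. The second line concerns communication constraints. The entropy of the master bounds the channel capacity needed to reproduce it, {\em cf.} \cite{SKH,KY}. For linear plants, the unstable poles determine the power needed for stabilization over a noisy channel \cite{BMF}, and there are time-varying analogues \cite{Ig}. To our knowledge, the least control effort for a perturbed chaotic pair has not been determined.

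In the error equations, a perturbation of the master looks the same as a perturbation of the slave, and input-to-state estimates give a control proportional to either. We show that the two cases are different. Throughout, the model and both states are known exactly, and error means time-averaged square error.

\begin{itemize}
\item \emph{Disturbed master, exact slave}, which is the configuration of \cite{EPL}. For a small disturbance bound $\eps$ and almost every initial state of the master, a control of amplitude $\eps^{1+cD}$ achieves $J_e\le D$, with no delay (Theorem \ref{th1}). We require an attractor with a Markov section and a periodic orbit more unstable than the typical one. The slave makes brief detours around that orbit. They make it more sensitive to its input than the master is to the disturbance.
\item \emph{Exact master, white noise in the inputs of the slave.} For small noise, the price of synchronization is twice the noise intensity times the entropy of the master (Theorem \ref{th2}). We require Pesin's entropy formula, but no hyperbolicity.
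\item In the second setting, for slaves kept near a hyperbolic attractor or the Lorenz attractor, we characterize all achievable pairs of error and power in the small-noise limit (Theorem \ref{th3}).
\end{itemize}

The closest relatives of the last result are Kifer's theorem on small-noise principal eigenvalues and pressure \cite{Ki}, which has no master, and the pattern-matching exponents of lossy source coding \cite{DK}. Our volume estimates follow Bowen and Ruelle \cite{BR} and their later use for zero-noise limits \cite{CY}. The application to the Lorenz equations rests on Tucker's computer-assisted theorem \cite{Tu} and its published consequences.

Section \ref{s2} collects the tools and Section \ref{s3} states the hypotheses. The supervisors and the main results are in Section \ref{s4}. Section \ref{s5} treats the Lorenz system and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

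Let $\phi_t$ be the flow of $\dot x=f(x)$ in $\R^n$. An \emph{invariant measure} is always a compactly supported probability measure. For such an $m$, we write $h(m)$ for its entropy per unit time and $\lambda^+(m)$ for the integral of the sum of the positive Lyapunov exponents. Ruelle's inequality says that $h(m)\le\lambda^+(m)$, and the case of equality is \emph{Pesin's formula}. Logarithms are natural, and $C$ denotes constants that may change from line to line.

A \emph{joining} is an invariant measure $\nu$ of $\phi_t\times\phi_t$. Its marginals are $\nu_1,\nu_2$, and
\[
h(\nu|\nu_1):=h(\nu)-h(\nu_1)\in[0,h(\nu_2)].
\]
We write $\sH$ and $\sI$ for Shannon entropy and mutual information. Given a finite partition $\cQ$ of $\R^n$, the \emph{itinerary} of a sequence of points is the sequence of cells containing them. We use the Abramov--Rokhlin formula \cite{AR} in the following form. If $(x,p)$ has law $\nu$ and $\bQ$ is the itinerary of $(\phi_{k\tau}p)_{0\le k<N}$, then $\lim_N\sH(\bQ|x)/(N\tau)$ exists and is at most $h(\nu|\nu_1)$. It tends to this value as the cells that meet the support of $\nu_2$ become small.

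\begin{lemma}\label{ent}
Let $\nu$ be a joining.

(i) For each $\eta>0$ there is $\delta>0$ with the following property. If $(x,p)$ has law $\nu$ and $z$ is a continuous process with $\limsup_T T^{-1}\E\int_0^T|z(t)-\phi_tp|^2dt\le\delta$, then
\[
\liminf_{T\to\infty}T^{-1}\sI(p;z_{[0,T]}\,|\,x)\ge h(\nu|\nu_1)-\eta .
\]

(ii) Let $\cQ$ have $\nu_2$-null boundaries. Consider random sequences $(x_k,z_k)_{0\le k\le N}$ with $N\to\infty$, and let $\bQ$ be the itinerary of $(z_k)$. Suppose that for each $l$ the law of $(x_k,z_k,\dots,z_{k+l-1})$, averaged over $k$, converges to the law of $(x,p,\dots,\phi_{(l-1)\tau}p)$ under $\nu$. Then
\[
\limsup\,(N\tau)^{-1}\sH(\bQ\,|\,x_0,\dots,x_N)\le h(\nu|\nu_1).
\]
Both statements also hold with the $x$ variables omitted and $h(\nu_2)$ in place of $h(\nu|\nu_1)$.
\end{lemma}

\begin{proof}
(i) Take $\tau=1$ and a partition with $\nu_2$-null boundaries whose Abramov--Rokhlin limit exceeds $h(\nu|\nu_1)-\eta/2$. For large $T$ there is $s\in[0,1]$ such that the mean square distance, averaged over the times $s+k$ with $0\le k<\lfloor T\rfloor$, is at most $2\delta$. At these times the cells of $z(t)$ and $\phi_tp$ differ with average probability at most
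\[
\nu_2\{p:\operatorname{dist}(p,\partial\cQ)\le\delta^{1/4}\}+2\delta^{1/2},
\]
which tends to zero with $\delta$. By Fano's inequality and concavity, the entropy of the itinerary of $p$ given $z_{[0,T]}$ is at most $\eta T/2$ when $\delta$ is small. The claim follows.

(ii) This is Misiurewicz's argument for the variational principle. Let $\mathcal P$ be a finite partition with $\nu_1$-null boundaries. Cut $\bQ$ into blocks of length $l$, condition the block starting at $k$ only on the $\mathcal P$-cell of $x_k$, and average over the $l$ possible cuts. By subadditivity and concavity of conditional entropy, the upper limit is at most $(l\tau)^{-1}\sH(\bQ^l|\mathcal P(x))$, where $\bQ^l$ is the itinerary of length $l$ under $\nu$. Now refine $\mathcal P$ and then let $l\to\infty$.
\end{proof}

We also need the formula for a Gaussian channel with feedback, {\em cf.} \cite{KZZ} and \cite[Ch.~7, 16]{LS}. Let $W$ be a Brownian motion in a filtration $(\mathcal F_t)$, let $u$ be progressively measurable with finite expected energy on bounded intervals, and put
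\begin{equation}\label{Y}
Y(t)=\int_0^tu(s)\,ds+\eps W(t).
\end{equation}
For an $\mathcal F_0$-measurable random vector $X$, let $u^X(t)=\E[u(t)\,|\,X,Y_{[0,t]}]$. Then $(Y-\int u^X)/\eps$ is a Brownian motion in the filtration generated by $X$ and $Y$. Let $\sK_T(X)$ be the expected relative entropy of the law of $Y_{[0,T]}$ given $X$, with respect to the law of $\eps W$. Then
\begin{gather}
\sK_T(X)=\frac1{2\eps^2}\E\int_0^T|u^X|^2dt\le\frac1{2\eps^2}\E\int_0^T|u|^2dt,\label{K}\\
\sK_T(X,X')=\sK_T(X)+\sI(X';Y_{[0,T]}\,|\,X).\label{chain}
\end{gather}

\section{Problem statement}\label{s3}

Let $x$ be the state of the master and $z$ that of the slave. We consider two configurations:
\begin{align}
&\dot x=f(x)+d(t), && \dot z=f(z)+Bu, \qquad |d(t)|\le\eps;\label{M}\\
&\dot x=f(x), && dz=(f(z)+Bu)\,dt+\eps B\,dW.\label{S}
\end{align}
Performance is measured by the infinite-horizon versions of the functionals of \cite{EPL},
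\[
J_e=\limsup_{T\to\infty}\frac1T\,\E\int_0^T|z-x|^2dt,\qquad
J_u=\limsup_{T\to\infty}\frac1T\,\E\int_0^T|u|^2dt .
\]
System (\ref{M}) is deterministic, and there the expectation is omitted.

\begin{assumption}\label{a1}
We have $f(x)=Ax+Bg(x)$, where $(A,B)$ is controllable and $g$ is $C^2$ with polynomial growth. An ergodic invariant measure $\mu$ is given.
\end{assumption}

In (\ref{S}), $x(0)$ has law $\mu$ and is $\mathcal F_0$-measurable, while $z(0)$ is deterministic. A control is \emph{admissible} if it is as in (\ref{Y}), on some filtered probability space, and $z$ exists for all time. No structure or memory bound is imposed. Note that $z$ is a causal function of $Y$.

Assumption \ref{a1} allows small corrections of an orbit. For $p$ in a set with uniformly bounded forward orbits and $|v|\le1$, the noise-free slave can be steered in unit time from $p$ to $\phi_1p+v$ with $|u|\le C|v|$. To do so, cancel $g(z)-g(\phi_tp)$ and steer the remaining linear system. We call this a \emph{nudge} of size $|v|$.

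\begin{assumption}\label{a2}
The measure $\mu$ is carried by a compact, invariant, asymptotically stable set $\Lambda$. Over $\Lambda$ there is a continuous invariant splitting $\R^n=E_p\oplus F_p$ such that, for some $\tau>0$,
\[
\|D\phi_\tau|_{E_p}\|\,\|(D\phi_\tau|_{F_p})^{-1}\|\le1/2 .
\]
\end{assumption}

Under this assumption we fix any compact neighborhood $U$ of $\Lambda$ inside its basin, and put
\[
\psi(p)=\log|\det D\phi_\tau|_{F_p}|,\qquad \chi(m)=\tau^{-1}\int\psi\,dm .
\]
Thus $\chi(m)$ is the mean sum of the exponents along $F$.

A \emph{Markov section} is a cross-section $\Sigma$, relatively compact in the basin, with bi-Lipschitz product coordinates $(\xi,\zeta)\in\Xi\times Z$, where $\Xi$ is a compact interval. It comes with countably many $C^1$ embeddings $\gamma_a:\Xi\to\Xi$, whose images have disjoint interiors and cover almost all of $\Xi$. Every point of $\Sigma$ with first coordinate $\gamma_a(\xi)$ flows, in a time $r_a(\xi)\ge r_0>0$, to a point of $\Sigma$ with first coordinate $\xi$. For a word $w=a_1\cdots a_k$, let $\gamma_w=\gamma_{a_1}\circ\dots\circ\gamma_{a_k}$, let $r_w(\xi)$ be the total flight time, and let $[w]=\gamma_w(\Xi)\times Z$. Let $G$ be the map of $\Xi$ with branches $\gamma_a^{-1}$.

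\begin{assumption}\label{a3}
The support of $\mu$ is $\Lambda$, its largest exponent $\lambda$ is positive, and $\mu$ is the only invariant measure on $\Lambda$ with $h\ge\chi$. There is a Markov section with the following properties.

(i) For some $C$ and $\theta<1$, each word $w$ of length $k$ satisfies $|\gamma_w'|\le C\theta^k$, $\sup|\gamma_w'|\le C\inf|\gamma_w'|$ and $|r_w'|\le C$. At their $i$th return, $0\le i\le k$, two points of $[w]$ are within $C(\theta^i+\theta^{k-i})$ of each other.

(ii) The map $G$ has an ergodic invariant probability equivalent to Lebesgue measure. For it, the flight time has finite mean $\bar r$, the mean of $\log|G'|$ is $\lambda\bar r$, and the suspension of $G$ by the flight time is mixing. If $\Xi'\subset\Xi$ has full measure, $\mu$-almost every forward orbit meets $\Xi'\times Z$.

(iii) For some word $w_*$, the fixed point $\xi_*$ of $\gamma_{w_*}$ satisfies
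\[
\lambda_*:=-\log|\gamma_{w_*}'(\xi_*)|\big/r_{w_*}(\xi_*)>\lambda .
\]
\end{assumption}

Items (i) and (ii) describe the usual induced model of a mixing attractor with one unstable direction. Item (iii) asks for a periodic orbit that is more unstable than the typical orbit.

\begin{assumption}\label{a4}
Every ergodic measure $m$ on $\Lambda$ satisfies $\chi(m)=\lambda^+(m)$ or $\chi(m)-h(m)\ge\lambda^+(\mu)$.
\end{assumption}

For a hyperbolic attractor, with $F$ the sum of the unstable and flow directions, the first alternative always holds. The second accommodates the equilibrium inside the Lorenz attractor.

Our objective is to find how small the control can be for a given $J_e$, as $\eps\to0$.

\section{Supervisory synchronization}\label{s4}

We begin with a volume estimate that serves both configurations.

\begin{lemma}\label{vol}
Let Assumptions \ref{a1} and \ref{a2} hold, let $m$ be an invariant measure on $\Lambda$, and let $\eta>0$. There are an open set $U_0\supset\Lambda$, constants $\delta,C>0$, a finite partition $\cQ$ with $m$-null boundaries, and a function $\hat\psi$, constant on cells and with $\int\hat\psi\,dm\ge\tau\chi(m)-\eta$, such that the following holds. If a continuous path $v$ oscillates by at most $\delta$ on each interval of length $\tau$, the solutions of $dz=f(z)dt+dv$ satisfy
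\begin{equation}\label{volb}
\operatorname{Leb}\{z(0)\in U_0:\ z(k\tau)\in Q_k,\ 0\le k\le N\}\le C\exp\Big(-\sum_{k<N}\hat\psi(Q_k)\Big)
\end{equation}
for all $N$ and all cells $Q_0,\dots,Q_N$.
\end{lemma}

\begin{proof}
Let $\delta_1$ be small; $o(1)$ refers to $\delta_1\to0$. Choose $\cQ$ so that each cell $Q$ meeting the $\delta_1$-neighborhood of $\Lambda$ lies in a ball of radius $2\delta_1$ about some $p_Q\in\Lambda$. Put $\hat\psi(Q)=\psi(p_Q)-\eta/2$ on these cells and $\hat\psi=0$ on the others. By asymptotic stability, for small $U_0$ and $\delta$ the solutions from $U_0$ stay in that neighborhood. For small $\delta$, their transition maps $\Phi_k$ over $[k\tau,(k+1)\tau]$ are also $\delta_1$-close to $\phi_\tau$ in $C^1$ on these balls. This is seen by subtracting $v(t)-v(k\tau)$ from $z$.

Suppose that the set in (\ref{volb}) is nonempty, and write $p_k=p_{Q_k}$. Then $\phi_\tau p_k-p_{k+1}=o(1)$. In the splittings at $p_k$ and $p_{k+1}$ we therefore have, throughout the $k$th ball,
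\[
D\Phi_k=\operatorname{diag}(S_k,S_k')+o(1),\qquad \|S_k\|\,\|S_k'^{-1}\|\le2/3,\qquad \log|\det S_k'|=\psi(p_k)+o(1).
\]
So the cone $\{|w_E|\le|w_F|\}$ at $p_k$ is mapped into the cone at $p_{k+1}$. This holds for tangent vectors and, since balls are convex, for differences of points. On a subspace of dimension $\dim F$ inside the cone, the induced map of $F$-components is $S_k'+o(1)$.

Slice the set parallel to $F_{p_0}$. On each slice, the $F$-component of $z(N\tau)-p_N$ is thus an injective, bounded function of $z(0)$, with Jacobian at least $\exp\sum_{k<N}\hat\psi(Q_k)$. The area formula and Fubini's theorem give (\ref{volb}).
\end{proof}

\subsection{Dwell-time supervisor: disturbed master}

Informally, the supervisor works as follows. A master disturbed at level $\eps$ can be predicted for a time $L\approx\lambda^{-1}\log(1/\eps)$. The supervisor keeps a plan of that duration, which is a free orbit of the slave. At the end of each dwell time it extends the plan at its far end. If the plan expands distances at rate $\lambda'$, this costs a nudge of size $e^{-\lambda'L}\approx\eps^{\lambda'/\lambda}$. A plan that copies the master has $\lambda'=\lambda$. A plan with occasional detours along $w_*$ has $\lambda'>\lambda$.

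\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold. There is $c>0$ such that, for each $D\in(0,1]$ and all sufficiently small $\eps$, system (\ref{M}) has a causal supervisor, which measures $x$ and $z$ but does not know $d$, with the following property. For every measurable $d$ with $|d|\le\eps$, Lebesgue-almost every $x(0)\in U$ and every $z(0)\in U$,
\[
\sup_{t\ge0}|u(t)|\le\eps^{1+cD},\qquad J_e\le D .
\]
\end{theorem}

We first show that the disturbed master has almost the statistics of $\mu$. Then we construct the finite set of modes used by the supervisor.

\begin{lemma}\label{stat}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\Phi$ be continuous on the basin, and let $\eta_0>0$. If $\eps$ is small enough, then for every $d$ with $|d|\le\eps$ and almost every $x(0)\in U$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\Phi(x(t))\,dt\le\int\Phi\,d\mu+\eta_0 .
\]
\end{lemma}

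\begin{proof}
Suppose not. By the Borel--Cantelli lemma there are disturbances $d_j$ tending uniformly to zero, integers $T_j\to\infty$, and sets $B_j\subset U$ of volume at least $T_j^{-2}$, on which the average over $[0,T_j]$ exceeds $\int\Phi\,d\mu+\eta_0$. Let $x(0)$ be uniform in $B_j$. Along a subsequence, the mean occupation measures on $[0,T_j]$ converge to an invariant measure $m\ne\mu$ on $\Lambda$.

Apply Lemma \ref{vol} to $m$ and any $\eta>0$. There is $t_0$ such that $x(t)\in U_0$ for $t\ge t_0$ and all large $j$. Let $s$ be independent and uniform in $[t_0,t_0+\tau]$, and let $\bQ$ be the itinerary of $x(s+k\tau)$, $0\le k\le N=\lfloor T_j/\tau\rfloor$. Given $s$, the density of $x(s)$ is at most $CT_j^2$. Hence (\ref{volb}) gives
\[
\sH(\bQ)\ge\sH(\bQ|s)\ge\E\sum_{k<N}\hat\psi(Q_k)-\log(CT_j^2).
\]
Lemma \ref{ent}(ii) now yields $\tau h(m)\ge\tau\chi(m)-\eta$. Since $\eta$ is arbitrary, $h(m)\ge\chi(m)$. So $m=\mu$, a contradiction.
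\end{proof}

Fix $\alpha\in(0,1)$ with $\lambda_*\ge(1+4\alpha)\lambda$. For a word $w$ and a point $x$ of the basin, let
\[
\ell(w,x)=\sup_{p\in[w]}\int_0^{r(w,p)}|\phi_tp-\phi_tx|^2dt,
\]
where $r(w,p)$ is the flight time of $p$ along $w$. This is continuous in $x$.

\begin{lemma}\label{lib}
Let Assumptions \ref{a1}--\ref{a3} hold. There is $C_1$ such that for each $b\in(0,1/2]$ there are $\Theta\ge4$ and a finite set $\mathcal W$ of words with
\begin{equation}\label{adm}
|\gamma_w-\xi_*|\le b,\qquad \Theta/2\le r_w\le\Theta,\qquad |\gamma_w'|\le e^{-(1+3\alpha b)\lambda\Theta}\qquad(w\in\mathcal W),
\end{equation}
and such that $\bar\ell(x):=\max_{0\le s\le\Theta}\min_{w\in\mathcal W}\ell(w,\phi_sx)$ satisfies $\int\bar\ell\,d\mu\le C_1b\Theta$.
\end{lemma}

\begin{proof}
Choose $j$ such that $\gamma_{w_*^j}(\Xi)$ has length at most $b$. We claim that there is $T_0$ such that, for all $t\ge T_0$ and $\xi\in\Xi$, some word $v$ beginning with $w_*^j$ satisfies
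\begin{equation}\label{timing}
|r_v(\xi)-t|\le b .
\end{equation}
Cover $\Xi$ by finitely many intervals $\Xi_i$ of small length $b'$. By mixing, for all large $t$ the suspension carries a part of $\gamma_{w_*^j}(\Xi)\times[0,b']$ of positive measure into each $\Xi_i\times[0,b']$. This gives a word $v$ with $|r_v-t|\le b'$ somewhere in $\Xi_i$. Since $|r_v'|\le C$, the claim follows.

By Assumption \ref{a3}(ii) and the ergodic theorem, $\mu$-almost every $x$ has successive return times $s_k$, first coordinates $\xi_k$ and letters $a_k$ with
\[
s_k=\bar rk+o(k),\qquad \log|(G^k)'(\xi_0)|=\lambda\bar rk+o(k).
\]
Fix such an $x$ and let $\Theta\to\infty$. The remainders are $o(\Theta)$, uniformly for $s_k\le2\Theta$. In particular, each flight time in this range is $o(\Theta)$.

Given $s\in[0,\Theta]$, let $k$ be the first index with $s_k\ge s+T_0$ and $l$ the last with $s_l\le s+(1-b)\Theta$. Take $v$ from (\ref{timing}) for $\xi=\xi_k$ and $t=s_k-s$, and put
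\[
w=v\,a_k\cdots a_{l-1}\,w_*\cdots w_* ,
\]
with as many final copies of $w_*$ as the condition $\sup r_w\le\Theta$ allows. The three parts last $o(\Theta)$, $(1-b)\Theta+o(\Theta)$ and $b\Theta+o(\Theta)$. By Assumption \ref{a3}(i),
\[
-\log|\gamma_w'|\ge\big((1-b)\lambda+b\lambda_*\big)\Theta-o(\Theta)\ge(1+4\alpha b)\lambda\Theta-o(\Theta).
\]
So (\ref{adm}) holds for large $\Theta$, uniformly in $s$.

Compare the orbit of $p\in[w]$ with that of $\phi_sx$ at the returns corresponding to indices $i\in[k+b\Theta,\,l-b\Theta]$. The positions differ by at most $C\theta^{b\Theta}$ and the return times by at most $b+C\theta^{b\Theta}$. Until the next return, Gronwall's inequality enlarges a difference of positions by a factor $e^{o(\Theta)}$ only. A time shift of size $b$ contributes a distance $Cb$. Hence the two orbits are within $Cb+o(1)$ of each other, except during a total time $Cb\Theta$. Thus $\ell(w,\phi_sx)\le Cb\Theta$, with $C$ independent of $b$, $x$ and $s$.

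Words satisfying (\ref{adm}) always have $\ell\le C\Theta$ on $\Lambda$. By dominated convergence, the required integral bound holds for large $\Theta$ if all such words are allowed. Exhaust this countable set by finite sets. The corresponding functions $\bar\ell$ decrease to the one for the whole set, because $[0,\Theta]$ is compact. A finite set therefore suffices, after doubling the constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $b\in(0,1/2]$, take $\Theta$ and $\mathcal W$ from Lemma \ref{lib}, and let
\[
M=\Big\lfloor\frac{\log(1/\eps)}{(1+\alpha b)\lambda\Theta}\Big\rfloor,\qquad L=M\Theta+1,\qquad \varrho=e^{-(1+3\alpha b)\lambda\Theta M}.
\]
Here $o(1)$ refers to $\eps\to0$ with $b$ fixed. Constants $C$ do not depend on $b$, while constants $C_b$ may. All trajectories below stay in a fixed compact subset of the basin.

\emph{The supervisor.} It generates times $t_i$ and words $w_i\in\mathcal W$ such that
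\[
z(t_i)\in[w_i\cdots w_{i+M}],
\]
and $t_{i+1}-t_i\in[\Theta/2,\Theta]$ is the flight time of $z(t_i)$ along $w_i$. The words $w_0,\dots,w_M$ are arbitrary. By Assumption \ref{a3}, the points whose forward orbit meets $[w_0\cdots w_M]$ are dense in $\Lambda$. Since the free slave approaches $\Lambda$, one arbitrarily small nudge starts the scheme.

For $i\ge1$, the control is zero on $[t_{i-1},t_i-1)$. At time $t_i-1$ the slave is heading for a point of $[w_i\cdots w_{i+M-1}]$. The supervisor computes
\begin{equation}\label{sup}
\hat t=t_i+r_{w_i\cdots w_{i+M-1}}(\xi_*),\qquad \hat x=\phi_{\hat t-t_i+1}\big(x(t_i-1)\big),\qquad w_{i+M}\in\arg\min_{w\in\mathcal W}\ell(w,\hat x).
\end{equation}
It then nudges the slave so that it arrives at time $t_i$ in $[w_i\cdots w_{i+M}]$, with the same second coordinate.

\emph{Control amplitude.} By (\ref{adm}), the nudge has size at most $C\varrho$. Since $\alpha b<1$, for small $\eps$ we have
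\begin{equation}\label{amp}
|u|\le C\varrho\le C_b\,\eps^{(1+3\alpha b)/(1+\alpha b)}\le\eps^{1+\alpha b}.
\end{equation}

\emph{Timing.} Let $\bar\xi_i$ be the point of $\Xi$ coded by the infinite word $w_iw_{i+1}\cdots$. Then $t_{i+1}-t_i$ differs from $r_{w_i}(\bar\xi_{i+1})$ by at most $C\varrho$. Summing, $t_{i+M}-t_i$ differs from $r_{w_i\cdots w_{i+M-1}}(\bar\xi_{i+M})$ by at most $CM\varrho=o(1)$. As $|\bar\xi_{i+M}-\xi_*|\le b$, we obtain
\begin{equation}\label{lag}
|\hat t-t_{i+M}|\le Cb .
\end{equation}

\emph{Prediction.} Put $\eta=\alpha b\lambda/4$. By the subadditive ergodic theorem there is $\tau_1$ such that the continuous function
\[
\omega(p)=\max\{0,\ \tau_1^{-1}\log\|D\phi_{\tau_1}(p)\|-\lambda\}
\]
has $\int\omega\,d\mu\le b\eta$. Fix $t$ and let $\Delta(s)=|x(t+s)-\phi_s(x(t))|$. As long as $\Delta(s)$ is below a positive threshold independent of $\eps$,
\[
\Delta(s+\tau_1)\le e^{\tau_1(\lambda+\eta+\omega(x(t+s)))}\Delta(s)+C_b\eps .
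\]
Call $t$ \emph{good} if $\int_t^{t+L}\omega(x(s))ds\le\eta L$. In that case some grid of spacing $\tau_1$ in $[t,t+L]$ has $\tau_1\sum\omega\le\eta L$. Iterating along this grid gives
\[
\sup_{s\le L}\Delta(s)\le C_bL\eps\,e^{(\lambda+2\eta)L}=o(1),
\]
since $\lambda+2\eta<(1+\alpha b)\lambda$. In particular, the threshold is never reached.

By Lemma \ref{stat}, for almost every $x(0)$ the long-run average of $\omega(x(t))$ is at most $2b\eta$. Each time belongs to at most $3L/\Theta$ of the windows $[t_i-1,t_i-1+L]$. Hence the indices $i$ for which $t_i-1$ is not good occur at a long-run rate of at most $6b/\Theta$ per unit time. Each corresponding interval $[t_{i+M},t_{i+M+1}]$ has integral square error at most $C\Theta$. Together they contribute at most $Cb$ to $J_e$.

\emph{Error.} Let $t_i-1$ be good and write $k=i+M$. Shifting $x$ along its orbit by a time $s$ changes $\ell(w,x)$ by at most $C|s|\Theta$. So (\ref{lag}) and the prediction bound give
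\[
|\ell(w,\hat x)-\ell(w,x(t_k))|\le Cb\Theta+o(1)\qquad(w\in\mathcal W).
\]
On $[t_k,t_{k+1}]$ both oscillators are within $o(1)$ of their free orbits from time $t_k$. By (\ref{sup}),
\begin{align*}
\int_{t_k}^{t_{k+1}}|z-x|^2dt&\le\min_{w\in\mathcal W}\ell(w,x(t_k))+Cb\Theta+o(1)\\
&\le\frac2\Theta\int_{t_k-\Theta/2}^{t_k}\bar\ell(x(t))\,dt+Cb\Theta+o(1).
\end{align*}
The intervals on the last line have disjoint interiors. Sum over $k$ and apply Lemma \ref{stat} to $\bar\ell$. With Lemma \ref{lib}, this gives $J_e\le C_0b$ for small $\eps$, where $C_0\ge2$ does not depend on $b$. Take $b=D/C_0$. By (\ref{amp}), the theorem holds with $c=\alpha/C_0$.
\end{proof}

\begin{corollary}\label{co1}
In the setting of Theorem \ref{th1}, there are supervisors for which $J_e\to0$ and $\eps^{-1}\sup|u|\to0$ as $\eps\to0$.
\end{corollary}
\begin{proof}
Let $D\to0$ so slowly that Theorem \ref{th1} applies and $D\log(1/\eps)\to\infty$.
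\end{proof}

\begin{remark}
The error is small on average, not uniformly in time, because the slave leaves the master on purpose. The construction also uses that the slave is unperturbed. The next result shows that noise in the slave changes the answer.
\end{remark}

\subsection{Hysteresis supervisor: noisy slave}

We turn to system (\ref{S}). The supervisor is described for a reference orbit $p(t)=\phi_tp$ in any compact invariant set, since it will be used twice. Let $e=z-p(t)$ and $A_p(t)=Df(p(t))$, and choose $K$ such that $A+BK$ is Hurwitz.

For $q>0$, let $P(p)$ be the value matrix for the problem of minimizing $\int_0^\infty(|u|^2+q|e|^2)dt$ subject to $\dot e=A_p(t)e+Bu$. The feedback $u=(K-Dg(p(t)))e$ shows that $P$ is bounded. As $A_p$ is bounded and $q>0$, $P$ is uniformly positive definite. It is the increasing limit of the finite-horizon value matrices, so it is Borel, and along orbits
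\begin{equation}\label{ric}
\dot P+A_p^\top P+PA_p-PBB^\top P+qI=0 .
\end{equation}
The supervisor unites a local and a global controller, as in \cite{Pr,EPL}:
\begin{equation}\label{hys}
u=\begin{cases}-B^\top P(p(t))\,e&\text{in mode }0,\\ Ke+g(p(t))-g(z)&\text{in mode }1.\end{cases}
\end{equation}
It has thresholds $0<\Delta_1<\Delta_2$. Mode 1 is entered when $|e|$ reaches $\Delta_2$, and mode 0 when $|e|$ falls to $\Delta_1$. The initial mode is 0 if $|e(0)|\le\Delta_1$ and 1 otherwise.

\begin{lemma}\label{track}
Let Assumption \ref{a1} hold, let $m$ be an invariant measure, and let $\eta>0$. There are $q,\Delta_1,\Delta_2,C$ such that, if $p$ has law $m$ and $\eps$ is small, supervisor (\ref{hys}) gives, for every $z(0)$,
\[
J_u\le2\eps^2(\lambda^+(m)+\eta),\qquad \limsup_{T\to\infty}\frac1T\E\int_0^T|e|^2dt\le C\eps^2 .
\]
\end{lemma}

\begin{proof}
Put $\kappa(p)=\tr(B^\top P(p)B)$. We first show that
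\begin{equation}\label{bode}
\limsup_{q\to0}\int\kappa\,dm\le2\lambda^+(m).
\end{equation}
Let $\Psi_t^q(p)$ be the transition matrix of
\[
\dot e=A_pe-BB^\top\pi,\qquad \dot\pi=-qe-A_p^\top\pi .
\]
By subadditivity, $t^{-1}\int\log\|\wedge^n\Psi_t^q\|\,dm$ converges as $t\to\infty$ to its infimum $\Gamma(q)$. So $\Gamma$ is upper semicontinuous. For $q=0$ the system is block triangular, with exponents $\pm\lambda_i$, where the $\lambda_i$ are the exponents of the flow. Hence $\Gamma(0)=\int\sum|\lambda_i|\,dm$.

For $q>0$, pass to the variables $(e,\pi-Pe)$. This change and its inverse are bounded. By (\ref{ric}) the system becomes block triangular, with second diagonal block $-(A_p-BB^\top P)^\top$. Liouville's formula gives $\Gamma(q)\ge\int(\kappa-\tr Df)\,dm$. Since $\int\tr Df\,dm=\int\sum\lambda_i\,dm$, (\ref{bode}) follows. Fix $q$ with $\int\kappa\,dm\le2\lambda^+(m)+\eta$.

Let $S>0$ solve $(A+BK)^\top S+S(A+BK)=-2I$, and put $V_0=e^\top Pe$ and $V_1=a(1+e^\top Se)$. Write $\mathcal AV$ for the It\^o drift of $V$. For small $\Delta_2$, (\ref{ric}) gives in mode 0
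\begin{equation}\label{V0}
\mathcal AV_0\le-|u|^2-\tfrac q2|e|^2+\eps^2\kappa(p(t)).
\end{equation}
Choose $a>0$ so that $V_1\le V_0$ for $|e|=\Delta_2$, and then $\Delta_1$ so that $V_0\le V_1$ for $|e|=\Delta_1$. In mode 1 we have $|e|\ge\Delta_1$, so $\mathcal AV_1\le-a|e|^2$ for small $\eps$.

The drift of $e$ has linear growth in both modes, so solutions are global and switches do not accumulate. The function $V$ of the active mode is comparable to $|e|^2$ and does not increase at switches. For each integer $j\ge1$, It\^o's formula and Young's inequality give $\mathcal A(V^j)\le-c_j|e|^{2j}+C_j\eps^{2j}$ with $c_j>0$. Hence the long-run mean of $|e|^{2j}$ is $O(\eps^{2j})$.

In mode 1, $|u|^2\le C|e|^{2j}$ for some $j\ge2$, so this mode contributes $O(\eps^4)$ to $J_u$. Integrating $\mathcal AV$ and using (\ref{V0}), mode 0 contributes at most $\eps^2\int\kappa\,dm$.
\end{proof}

\begin{definition}
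A pair $(D,R)$ is \emph{achievable} for (\ref{S}) if there are admissible controls, one for each small $\eps$, with
\[
\limsup_{\eps\to0}J_e\le D,\qquad \limsup_{\eps\to0}\frac{J_u}{2\eps^2}\le R .
\]
It is \emph{achievable in $U$} if, in addition, $\limsup_TT^{-1}\int_0^T\mathbb P(z(t)\notin U)\,dt\to0$ as $\eps\to0$.
\end{definition}

By a diagonal argument, both sets of pairs are closed.

\begin{theorem}\label{th2}
Let Assumption \ref{a1} hold for system (\ref{S}), and let $\eta>0$.

(i) There is $\delta>0$ such that, for every $\eps>0$, each admissible control with $J_e\le\delta$ has $J_u\ge2\eps^2(h(\mu)-\eta)$.

(ii) There is a hysteresis supervisor, independent of $\eps$ and $z(0)$, with $J_e=O(\eps^2)$ and $J_u\le2\eps^2(\lambda^+(\mu)+\eta)$ for small $\eps$.

(iii) If $\mu$ satisfies Pesin's formula, then $(0,R)$ is achievable if and only if $R\ge h(\mu)$.
\end{theorem}

\begin{proof}
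Since $z$ is a function of $Y$, (\ref{K}) and (\ref{chain}) give
\[
\frac1{2\eps^2}\E\int_0^T|u|^2dt\ge\sK_T(x(0))\ge\sI(x(0);Y_{[0,T]})\ge\sI(x(0);z_{[0,T]}).
\]
The unconditioned form of Lemma \ref{ent}(i), with $p=x(0)$, proves (i). Item (ii) is Lemma \ref{track} with $p=x(0)$. Item (iii) follows from the other two.
\end{proof}

\subsection{The trade-off between error and power}

When some error is tolerated, the slave need not be held on one orbit. We run a family of supervisors (\ref{hys}), one for each acceptable orbit, and average their outputs with posterior weights. The noise then selects the orbit, and the entropy of this selection is saved. The next theorem shows that no strategy does better.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. A pair $(D,R)$ is achievable in $U$ for system (\ref{S}) if and only if there is a joining $\nu$ on $\Lambda\times\Lambda$ with $\nu_1=\mu$ and
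\begin{equation}\label{front}
\int|x-z|^2\,d\nu\le D,\qquad \lambda^+(\nu_2)+h(\mu)-h(\nu)\le R .
\end{equation}
\end{theorem}

\begin{proof}[Proof of sufficiency]
Let $(x(0),p)$ have law $\nu$, fix $\eta>0$, and let $u$ be the control of Lemma \ref{track} for the reference $\phi_tp$. Then $J_e^{1/2}\le D^{1/2}+O(\eps)$, and the mean fraction of time outside $U$ is $O(\eps^2)$.

Put $\bar u=u^{x(0)}$ and $\bar W=(Y-\int\bar u)/\eps$. In the filtration generated by $x(0)$ and $Y$, the same process $z$ solves (\ref{S}) with control $\bar u$ and Brownian motion $\bar W$. By (\ref{K}) and (\ref{chain}),
\[
\frac1{2\eps^2}\E\int_0^T|\bar u|^2dt\le\frac1{2\eps^2}\E\int_0^T|u|^2dt-\sI(p;Y_{[0,T]}\,|\,x(0)).
\]
For small $\eps$, Lemmas \ref{track} and \ref{ent}(i) give $J_{\bar u}/(2\eps^2)\le\lambda^+(\nu_2)-h(\nu|\mu)+2\eta$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of necessity]
\emph{The limiting joining.} Consider controls achieving $(D,R)$ in $U$. Put $N=\lceil\log^2\eps\rceil$. Choose $T\ge N^2$ so large that the three time averages in the definition, taken over $[0,T+1+N\tau]$, exceed their upper limits by at most $\eps^3$. Let $s$ be independent and uniform in $[0,T]$; expectations now include $s$. For $0\le t<t'\le1+N\tau$,
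\begin{equation}\label{en}
\E\int_{s+t}^{s+t'}|u|^2\le2\eps^2(R+o(1))(t'-t).
\end{equation}
So the oscillation of $Y$ on $[s,s+1+N\tau]$ tends to zero in probability. Also $\mathbb P(z(s)\in U)\to1$. It follows that $z(s+t)-\phi_tz(s)\to0$ in probability for each fixed $t\ge0$.

Shifting $s$ by at most $1+N\tau$ changes its law by $o(1)$ in total variation. Along a subsequence, therefore, the law of $(x(s),z(s))$ converges to a joining $\nu$. It has $\nu_1=\mu$ and $\int|x-z|^2d\nu\le D$. Since $\nu_2$ is invariant and carried by $U$, it is carried by $\Lambda$. The samples of $(x,z)$ at the times $s+1+k\tau$, $0\le k\le N$, satisfy the hypothesis of Lemma \ref{ent}(ii). Apply Lemma \ref{vol} to $\nu_2$ and $\eta>0$, and let $\bQ$ be the itinerary of the samples of $z$.

\emph{A Gaussian initial point.} We use the first unit of time to obtain a density, so that (\ref{volb}) can be applied. Let $s'$ be the first time after $s$ at which $|z(t)-\phi_{t-s}z(s)|=1$, with $s'=s$ if $z(s)\notin U$. Define
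\[
\tilde u(t)=u(t)+g(z(t))-g(\phi_{t-s}z(s))\qquad\text{for } s\le t<\min\{s',s+1\},
\]
and $\tilde u=u$ afterwards. Gronwall's inequality and (\ref{en}) give $\E\int_s^{s+1}|\tilde u|^2\le C\eps^2$. Let $\tilde Y(t)=\int_s^t\tilde u+\eps(W(t)-W(s))$ and, when $z(s)\in U$,
\[
\tilde z=\phi_1z(s)+\int_s^{s+1}e^{A(s+1-t)}B\,d\tilde Y(t).
\]
By Assumption \ref{a1}, $\tilde z=z(s+1)$ whenever $s'>s+1$.

Define a label $\tilde\bQ$, as a function of $z(s)$ and $\tilde Y$. Suppose that $z(s)\in U$, that $\tilde z\in U_0$, and that $B\tilde Y$ oscillates by at most $\delta$ on $[s+1,s+1+N\tau]$. Then $\tilde\bQ$ is the itinerary of the solution that starts from $\tilde z$ at time $s+1$ and is driven by $B\tilde Y$. In all other cases $\tilde\bQ=*$. With probability tending to one, $\tilde\bQ=\bQ$.

If $\tilde Y$ is replaced by $\eps$ times an independent Brownian motion, then $\tilde z$ is Gaussian given $z(s)$, and independent of the later increments. Its density is at most $C\eps^{-n}$, because $(A,B)$ is controllable. By (\ref{volb}), each label $(Q_0,\dots,Q_N)$ then has probability at most
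\[
C\eps^{-n}\exp\Big(-\sum_{k<N}\hat\psi(Q_k)\Big).
\]

\emph{The energy bound.} For each value of $s$, apply (\ref{K}) to $\tilde Y$ with $X=(x(0),z(s))$. Relative entropy does not increase on passing to the label. Bounding the reference probability of $*$ by one and using (\ref{en}), we obtain
\[
(R+o(1))N\tau+C\ge\E\Big[\mathbf 1_{\tilde\bQ\ne*}\sum_{k<N}\hat\psi(\tilde Q_k)\Big]-n\log\frac1\eps-\sH(\tilde\bQ\,|\,s,x(0)).
\]
Replacing $\tilde\bQ$ by $\bQ$ changes the right side by $o(N)$, by boundedness of $\hat\psi$ and Fano's inequality. Also $\log(1/\eps)=o(N)$. Divide by $N\tau$, apply Lemma \ref{ent}(ii), and let $\eta\to0$. This gives
\begin{equation}\label{conv}
R\ge\chi(\nu_2)-h(\nu|\mu).
\end{equation}

\emph{Passing from $\chi$ to $\lambda^+$.} The quantities in (\ref{front}) and (\ref{conv}) are averages over the ergodic decomposition of $\nu$. Almost every component $\nu'$ has first marginal $\mu$ and an ergodic second marginal $m$. If $\chi(m)=\lambda^+(m)$, keep it. Otherwise, Assumption \ref{a4} gives
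\[
\chi(m)-h(\nu'|\mu)\ge\chi(m)-h(m)\ge\lambda^+(\mu).
\]
Replace such a component by the diagonal joining of $\mu$ with itself, for which the two left sides in (\ref{front}) are $0$ and $\lambda^+(\mu)$. The resulting joining satisfies (\ref{front}).
\end{proof}

\begin{remark}
The cost in (\ref{front}) is the sum of two nonnegative terms,
\[
\big[h(\mu)+h(\nu_2)-h(\nu)\big]+\big[\lambda^+(\nu_2)-h(\nu_2)\big].
\]
The first is the rate of information that the slave shares with the master. The second is the price of forcing the slave away from its natural statistics. The cost does not depend on $B$: for matched noise, fewer actuators cost no more, as long as Assumption \ref{a1} holds.
\end{remark}

\section{Application: Lorenz oscillators}\label{s5}

Consider the system of \cite{EPL},
\begin{equation}\label{lor}
f(x)=\begin{pmatrix}\sigma(x_2-x_1)\\ x_1(\rho-x_3)-x_2\\ x_1x_2-\beta x_3\end{pmatrix},\qquad
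B=\begin{pmatrix}0&0\\1&0\\0&1\end{pmatrix},\qquad \sigma=10,\quad\rho=28,\quad\beta=\tfrac83 .
\end{equation}
The eigenvalues at the origin are $\lambda_u>0>-\beta>-\lambda_s$, where $(\lambda_s-\sigma)(\lambda_s-1)=\sigma\rho$ and $\lambda_u=\lambda_s-\sigma-1$. We use the following published facts.

\begin{itemize}
\item[(L1)] There is a transitive attractor $\Lambda$ whose only equilibrium is the origin. It has a splitting as in Assumption \ref{a2}, with $E$ a uniformly contracted line and $F$ a plane on which area expands uniformly \cite{Tu,MPP}. Its physical measure $\mu$ is ergodic, has support $\Lambda$, and is its unique SRB measure \cite{Tu,APPV}. By \cite{LY}, it is thus the only invariant measure on $\Lambda$ that satisfies Pesin's formula.
\item[(L2)] Modulo stable leaves, the return map is a piecewise expanding map $\mathcal L$ of $[-1,1]$ with two $C^1$ branches, $\mathcal L(0^\mp)=\pm1$ and $0<\mathcal L(1)<1$. Every interval has an iterate that covers $(0,1)$. The derivative and the return time $r$ satisfy
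\[
\log|\mathcal L'(\xi)|=(\beta/\lambda_u-1)\log|\xi|+O(1),\qquad r(\xi)=-\lambda_u^{-1}\log|\xi|+O(1);
\]
see \cite{Tu,LMP,AMV}.
\item[(L3)] There is a Markov section, made of strong stable leaves, that satisfies Assumption \ref{a3}(i),(ii). Here $\Xi\subset[-1,1]$ and $G(\xi)=\mathcal L^{N(\xi)}(\xi)$, with $N$ integrable and constant on each branch \cite{AMV,AM}.
\end{itemize}

By (L1), each ergodic measure $m$ on $\Lambda$, other than the point mass $\delta_0$, has one negative exponent, one zero exponent, and the positive exponent $\chi(m)$. In particular, $h(\mu)=\chi(\mu)=\lambda^+(\mu)=\lambda$. For the equilibrium, $\chi(\delta_0)=\lambda_u-\beta$. Two points remain to be proved.

\begin{lemma}\label{leo}
We have $\lambda<\lambda_u-\beta$.
\end{lemma}

\begin{proof}
We use a weighted norm and an averaging identity, in the spirit of Leonov's method \cite{LKKK}. Multiply the first component of a tangent vector by $\sqrt{\rho/\sigma}$ and call the result $v$. Then
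\[
\tfrac12\tfrac d{dt}|v|^2=-\sigma v_1^2-v_2^2-\beta v_3^2+\sqrt{\sigma/\rho}\;v_1\big((2\rho-x_3)v_2+x_2v_3\big).
\]
Let $k(x)\ge\sigma$ solve
\begin{equation}\label{kx}
(k-\sigma)(k-1)=\frac\sigma{4\rho}\Big((2\rho-x_3)^2+\tfrac32x_2^2\Big).
\end{equation}
Since $k-1\le\frac32(k-\beta)$, completing the squares in $v_2$ and $v_3$ gives $\frac12\frac d{dt}|v|^2\ge-k|v|^2$. So the smallest exponent of $\mu$ is at least $-\int k\,d\mu$.

The derivative of $\frac12(x_2^2+(x_3-\rho)^2)$ is $-x_2^2+\beta(\rho x_3-x_3^2)$, and it has mean zero. As $\frac32\beta=4$, the mean of the right side of (\ref{kx}) is
\[
\sigma\rho-\frac{3\sigma}{4\rho}\int x_3^2\,d\mu<\sigma\rho .
\]
Jensen's inequality gives $\int k\,d\mu<\lambda_s$. The exponents sum to $-(\sigma+1+\beta)$, so $\lambda<\lambda_s-\sigma-1-\beta=\lambda_u-\beta$.
\end{proof}

\begin{lemma}\label{boost}
Assumption \ref{a3}(iii) holds.
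\end{lemma}

\begin{proof}
We show that otherwise a cohomological equation would hold, and that the singularity excludes it. A similar idea is used in \cite{LMP} to prove mixing. Let $\varphi=\log|\mathcal L'|-\lambda r$. By (L2) and Lemma \ref{leo}, $\varphi(\xi)\to+\infty$ as $\xi\to0$, and $\varphi$ is bounded outside each neighborhood of $0$. Let $S_k\varphi$ denote its Birkhoff sums under $\mathcal L$, and put $\varphi_G(\xi)=S_{N(\xi)}\varphi(\xi)$. This function has mean zero, by Assumption \ref{a3}(ii).

Suppose that (iii) fails. Then $-\log|\gamma_w'|-\lambda r_w$ is nonpositive at the fixed point of every word $w$. By (i), it is at most $C$ on all of $\Xi$. Hence
\[
v=\sup_{k\ge0}\sum_{i<k}\varphi_G\circ G^i
\]
takes values in $[0,C]$. We have $v\ge\varphi_G+v\circ G$, and both sides have the same mean. So equality holds almost everywhere.

Consider the tower $\{(\xi,i):0\le i<N(\xi)\}$ over $G$, with its ergodic invariant probability and its projection $\pi(\xi,i)=\mathcal L^i\xi$. Put $\hat v(\xi,i)=v(\xi)-S_i\varphi(\xi)$. Along almost every orbit $(y_k)$ in the tower,
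\[
S_k\varphi(\pi y_0)=\hat v(y_0)-\hat v(y_k).
\]
By the ergodic theorem, the empirical distribution of these numbers converges to a fixed law, translated by $\hat v(y_0)$. The left side depends only on $\pi y_0$, and hence so does $\hat v(y_0)$. Thus $v$ extends to a measurable function with $\varphi=v-v\circ\mathcal L$ almost everywhere on $\bigcup_k\mathcal L^k(\Xi)$.

By (L2), both $0$ and $\mathcal L(1)$ have preimages in the interior of $\Xi$ under iterates of $\mathcal L$. Along these finite orbit segments $\mathcal L$ is a local diffeomorphism and $\varphi$ is locally bounded. So $v$ is essentially bounded near both points. For almost all small $\xi<0$,
\[
\varphi(\xi)+\varphi(\mathcal L\xi)=v(\xi)-v(\mathcal L^2\xi).
\]
As $\xi\uparrow0$ the left side tends to $+\infty$ while the right side stays bounded, a contradiction.
\end{proof}

\begin{corollary}
The Lorenz system (\ref{lor}), with its physical measure $\mu$, satisfies Assumptions \ref{a1}--\ref{a4}. Thus Theorem \ref{th1} and Corollary \ref{co1} hold for the disturbed master (\ref{M}). For the noisy slave (\ref{S}), the pair $(0,R)$ is achievable exactly when $R\ge h(\mu)=\lambda$, and the pairs achievable in $U$ are exactly those given by (\ref{front}).
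\end{corollary}

\begin{proof}
Assumption \ref{a1} holds with $A=Df(0)$ and $g(x)=(-x_1x_3,\ x_1x_2)$. Assumption \ref{a2} is part of (L1). Assumption \ref{a4} holds by its first alternative for $m\ne\delta_0$, and by Lemma \ref{leo} for $\delta_0$. By Ruelle's inequality and (L1), every ergodic $m\ne\mu$ on $\Lambda$ has $h(m)<\chi(m)$. So $\mu$ is the only invariant measure with $h\ge\chi$. The rest of Assumption \ref{a3} follows from (L1), (L3) and Lemma \ref{boost}.
\end{proof}

With the usual numerical value $\lambda\approx0.906$, which no proof uses, the least power for the noisy slave is about $1.81\,\eps^2$.

\section{Conclusion}\label{s6}

For mean-square synchronization under small perturbations, the effort needed depends on where the perturbation acts. A disturbed Lorenz master can be followed by an exact slave with a control of smaller order than the disturbance. A Lorenz slave with white noise in its inputs must spend a power fixed by the entropy of the master, and its trade-off between error and power near the attractor is given by (\ref{front}). All the supervisors use the exact model and both states, and we give no bound on their computational cost. We have not determined the best exponent in Theorem \ref{th1}, nor the least power for noise that does not enter through the inputs.

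\end{document}
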